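# Shape Dimension and Width from Samples: A Complexity Threshold at $d=2k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact shape in $\mathbb R^d$ has topological dimension at most $k$ exactly when an arbitrarily small continuous displacement carries it into a $k$-dimensional polyhedron. The infimum of the displacements needed is its Alexandrov $k$-width. We study the complexity of this number for a sampled shape, represented by a union of congruent balls, when $1\le k<d$ are fixed. If $d\le 2k$, the width of every compact set is characterized by an extension problem for maps into a sphere. This yields a fully polynomial approximation scheme for the width of a sampled shape. If $d\ge 2k+1$, distinguishing width at most $4/5$ from width at least $1$ is undecidable for $k\ge2$ and NP-hard for $k=1$. A cohomological form of the extension problem detects the dimension of any compact shape in polynomial time for every fixed $d$, provided that the tolerance is small enough for the shape and the sampling error is small enough for the tolerance.

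## 1 Introduction.

Data from measurements and simulations often lie near a shape of unknown dimension. One would like to find this dimension and to replace the shape by a complex that has it. Dey, Giesen, Goswami and Zhao [10] solved both problems for well-spaced samples of smooth manifolds by examining the heights of Voronoi cells. Later methods use neighborhood graphs [13], principal components [8], or local homology, which tolerates noise [9] and extends to stratified spaces [5]. Each of these guarantees assumes a local model for the shape. The phase portraits that motivated [10] need not have one. A chaotic attractor, for example, may be neither a manifold nor a stratified space.

There is a form of the question that makes sense for every shape: how far must the points of the shape move, continuously, to land in a $k$-dimensional polyhedron? This distance is the *Alexandrov width* $w_k$ [2]. It vanishes precisely when the dimension is at most $k$, and it is the least error of a $k$-dimensional approximation. Balitskiy, Coskunuzer and Mémoli [3] showed that widths bound lifespans in persistent homology, so persistence supplies computable lower bounds for them. We know of no published algorithm that approximates $w_k$ to arbitrary accuracy for $0<k<d-1$.

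In this paper we find the dimensions in which this can be done efficiently. Let $P^r$ be the union of the balls of radius $r$ around a finite set $P\subset\mathbb R^d$. Inputs are rational, and $1\le k<d$ are fixed.

(i) If $d\le2k$, the width $w_k$ of any compact set is the threshold of an explicit extension problem (Theorem 3.1). As a result, $w_k(P^r)$ can be approximated within a factor $1+\eta$ in time polynomial in the input size and $1/\eta$ (Theorem 5.1).

(ii) If $d\ge2k+1$, distinguishing $w_k(P^r)\le4/5$ from $w_k(P^r)\ge1$ is undecidable for $k\ge2$ and NP-hard for $k=1$ (Theorem 6.1). The latter case includes the approximation of a shape in $\mathbb R^3$ by a graph.

(iii) For every fixed $d$, the first obstruction to the extension problem detects the dimension of any compact shape in polynomial time, once the tolerance and then the sampling error are small enough (Theorem 4.1).

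The main results are (i) and (ii). Statement (iii) is a short consequence of Alexandrov's homological characterization of dimension [1].

Our approach is to move the shape off the $(d-k-1)$-skeleton of a fine grid. The use of a difference map on a product space to separate two sets goes back to the deleted product method for embeddings; see [17] for its algorithmic side. Spież and Toruńczyk [20] and Dranishnikov, Repovš and Ščepin [11] used it to separate compacta by arbitrarily small moves, and Lemmas 3.3 and 3.4 are in that tradition. Here the displacement has a prescribed size, and we cannot afford to lose even a constant factor. We reach the last dimension $d=2k$ by first pushing the shape onto the Voronoi skeleton of its complement and then recovering the entire cost of that push.

The extension problem is solved by an algorithm of Čadek, Krčál, Matoušek, Vokřínek and Wagner [6], which Franek and Krčál [12] used in a similar way for robust solvability of equations. For (ii) we borrow from [7] the encoding of Diophantine equations by Whitehead products. The new difficulty is to force the encoding by distances alone, and to do so in $\mathbb R^{2k+1}$, where the manifolds that carry the products separate space.

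## 2 Sampling and widths.

A *shape* is a nonempty compact subset of $\mathbb R^d$. We write $X^r$ for the set of points within distance $r$ of $X$. A *$k$-polyhedron* is a finite union of simplices of dimension at most $k$. Maps are continuous and (co)homology has integer coefficients. Standard facts from homotopy theory can be found in [14].

### 2.1 Widths.

DEFINITION 2.1. *The displacement of a map $f:X\to\mathbb R^d$ is $\max_x\|f(x)-x\|$. The width $w_k(X)$ is the infimum of the displacements of maps from $X$ into $k$-polyhedra in $\mathbb R^d$.*

The width increases with $X$ and decreases with $k$. By a theorem of Alexandrov [1], $\dim X\le k$ if and only if $w_k(X)=0$. A map into a polyhedron extends to a neighborhood of its domain, so

$$\lim_{r\to0}w_k(X^r)=w_k(X).\tag{1}$$

For $k\ge d$ the width is zero. For a finite union of balls, $w_0$ is the largest radius of the smallest ball enclosing a component. This leaves the range $1\le k<d$.

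### 2.2 Samples.

DEFINITION 2.2. *A finite set $P$ samples a shape $S$ with error $r$ if $S\subseteq P^r$ and $P\subseteq S^r$.*

The points may be noisy and may cluster arbitrarily. Among the shapes that $P$ samples with error $r$, the largest is $P^r$. Thus $w_k(P^r)$ is the best upper bound on $w_k(S)$ that the sample can certify, and

$$w_k(S)\le w_k(P^r)\le w_k(S^{2r}).\tag{2}$$

*Remark.* Let $S$ be a closed smooth $m$-manifold, $m\ge1$, whose local feature size is at least $\tau>2r$ everywhere. Nearest point projection gives $w_m(P^r)\le2r$. A map of $S$ with displacement below $\tau$, followed by this projection, is homotopic to the identity and preserves the fundamental class modulo 2. Hence $w_{m-1}(P^r)\ge\tau$. For manifolds, then, the widths exhibit a gap like that of the Voronoi heights in [10].

### 2.3 The extension test.

Let $0\le k<d$ and $h>0$. Let $Z$ be the $(d-k-1)$-skeleton of the cubical grid with vertex set $h\mathbb Z^d$, and put $\lambda=h\sqrt d/2$.

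Each $d$-simplex in the barycentric subdivision of the grid has diameter $\lambda$. It is the join of its face in $Z$ with an opposite $k$-face, and these opposite faces form the *dual skeleton* $Z^*$. Sliding along the join lines retracts $\mathbb R^d\setminus Z$ onto $Z^*$ and moves no point by more than $\lambda$.

For $x\ne z$ let $\gamma(x,z)=(x-z)/\|x-z\|\in\mathbb S^{d-1}$.

DEFINITION 2.3. *A shape $X$ passes the $(k,\varepsilon,h)$-test if there is a map $\Phi:X\times Z\to\mathbb S^{d-1}$ with $\Phi(x,z)=\gamma(x,z)$ whenever $\|x-z\|\ge\varepsilon$.*

Equivalently, $\gamma$ extends from $A$ to $T$, where

$$T=\{(x,z)\in X\times Z:\|x-z\|\le\varepsilon\},\qquad A=\{(x,z)\in T:\|x-z\|=\varepsilon\}.$$

## 3 Topological guarantees.

We first show that a shape of small width passes the test. The converse for $d\le2k$ rests on two observations.

(a) Over a polyhedron of dimension at most $2k-1$, a map $\Phi$ as in the test can be turned into a displacement that avoids $Z$.

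(b) The shape can be pushed onto a Voronoi skeleton of dimension $d-1$. If a point arrives at depth $\rho$ inside the shape, it has moved by essentially at most $\rho$. At that depth, the test holds with a tolerance smaller by $\rho$.

Here the *depth* of a point $y\in\mathbb R^d$ is $\rho(y)=\operatorname{dist}(y,\mathbb R^d\setminus X)$. If $\rho(y)>0$, the closed ball of radius $\rho(y)$ around $y$ lies in $X$.

LEMMA 3.1. *If $w_k(X)<\varepsilon$, then $X$ passes the $(k,\varepsilon,h)$-test for every $h$.*

*Proof.* Take a map $f$ into a $k$-polyhedron with displacement below $\varepsilon$. Since $k+\dim Z<d$, after a small translation $f(X)$ misses $Z$ and the displacement is still some $\varepsilon'<\varepsilon$. Choose a continuous $t(x,z)\in[0,1]$ that equals $0$ for $\|x-z\|\le\varepsilon'$ and $1$ for $\|x-z\|\ge\varepsilon$. Consider the vector

$$x-z+(1-t)(f(x)-x).$$

If $\|x-z\|\le\varepsilon'$, it equals $f(x)-z\ne0$. Otherwise it is nonzero by the triangle inequality. Its direction is the required $\Phi$. ∎

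LEMMA 3.2. *If $X$ passes the $(k,\varepsilon,h)$-test, then $\rho(y)<\varepsilon+\lambda$ for all $y$.*

*Proof.* Some grid vertex $z\in Z$ is within distance $\lambda$ of $y$. If $\rho(y)\ge\varepsilon+\lambda$, then $X$ contains the closed ball of radius $\varepsilon$ around $z$. The map $\Phi(\cdot,z)$ would give a retraction of this ball onto its boundary. ∎

For the next two lemmas, truncate $Z$ to a large grid cube whose interior contains the closures of all balls under consideration. For an open ball $B$, let $\mathcal M(B)$ be the space of maps $g:Z\to\mathbb S^{d-1}$ such that, for each $z\in Z\setminus B$, the ray from $z$ in direction $g(z)$ meets $B$. There is a map

$$\Gamma:B\setminus Z\to\mathcal M(B),\qquad\Gamma(p)=\gamma(p,\cdot).$$

Both spaces grow with $B$, and $\Gamma$ commutes with the inclusions.

LEMMA 3.3. *For $2\le k<d$, the map $\Gamma$ is $(2k-1)$-connected. That is, it is bijective on $\pi_i$ for $i<2k-1$ and surjective for $i=2k-1$.*

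*Proof.* Put $j=d-k-1$. We identify the two spaces and then the map.

The open grid cells meet $B$ in relatively open convex sets. Together with the point at infinity, these sets form a CW decomposition of the one-point compactification $B^+\cong\mathbb S^d$. Its $j$-skeleton is $W=Z/(Z\setminus B)$. This complex is $(j-1)$-connected and at most $j$-dimensional, so it is homotopy equivalent to a wedge of $m$ spheres $\mathbb S^j$ for some $m\ge0$.

By Alexander duality, the reduced homology of $B\setminus Z=B^+\setminus W$ is $\mathbb Z^m$ in degree $k$ and zero elsewhere. This space is simply connected because $Z$ has codimension at least three. Therefore

$$B\setminus Z\simeq\textstyle\bigvee_m\mathbb S^k.$$

Now fix $p_0\in B\setminus Z$. For $z\notin B$, the vectors pointing from $z$ to $B$ generate a convex cone that omits $0$. Normalized linear interpolation therefore contracts the space of admissible maps on $Z\setminus B$ to the restriction of $\Gamma(p_0)$. The pair $(Z,Z\setminus B)$ is triangulable, so restriction to $Z\setminus B$ is a fibration. Thus $\mathcal M(B)$ is homotopy equivalent to the space of maps that agree with $\Gamma(p_0)$ outside $B$. Since $j<d-1$, the map $\Gamma(p_0)$ is null-homotopic. Writing $\operatorname{Map}_*$ for based maps, we get

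$$\mathcal M(B)\simeq\operatorname{Map}_*(W,\mathbb S^{d-1})\simeq\textstyle\prod_m\Omega^j\mathbb S^{j+k}.$$

This space is $(k-1)$-connected, and obstruction theory identifies its $\pi_k$ with $\tilde H^j(W)=\mathbb Z^m$ as follows. Given a map from the boundary of a $(k+1)$-disk $D$ to $\mathcal M(B)$, extend it admissibly over $D\times(Z\setminus B)$. Its class is the obstruction to extending further over $D\times Z$, which lies in

$$H^d\big((D,\partial D)\times(Z,Z\setminus B)\big)=\tilde H^j(W).$$

Let $c$ be a $j$-cell of $W$ other than the base point. Take a small $(k+1)$-disk $D\subset B$ that meets $Z$ transversally in a single point $z_c\in c$. The map $\gamma$ is defined on all of $D\times Z$ except $(z_c,z_c)$, around which it has degree $\pm1$. So the class of $\Gamma|_{\partial D}$ is represented, up to sign, by the cochain dual to $c$. These cochains generate $\tilde H^j(W)$. Hence $\Gamma$ induces a surjection $\mathbb Z^m\to\mathbb Z^m$ on $\pi_k$, which must be an isomorphism.

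A map from a wedge of $k$-spheres is determined up to homotopy by its effect on $\pi_k$. After a self-equivalence of the wedge, $\Gamma$ is therefore homotopic to the standard composite

$$\textstyle\bigvee_m\mathbb S^k\to\prod_m\mathbb S^k\to\prod_m\Omega^j\mathbb S^{j+k}.$$

The first map is $(2k-1)$-connected because the cells it omits have dimension at least $2k$. The second is $(2k-1)$-connected by the Freudenthal suspension theorem. ∎

LEMMA 3.4. *Let $2\le k<d$, let $Y\subset\mathbb R^d$ be a $(2k-1)$-polyhedron, and let $R:Y\to(0,\infty)$ be continuous. Suppose that a map $\Psi:Y\times Z\to\mathbb S^{d-1}$ equals $\gamma$ whenever $\|y-z\|\ge R(y)$. Then for every $\delta>0$ there is a map $f:Y\to\mathbb R^d\setminus Z$ with $\|f(y)-y\|\le R(y)+\delta$.*

*Proof.* Put $\mu=\delta/(4k+2)$. Triangulate $Y$ so finely that both $y$ and $R(y)$ vary by less than $\mu$ on each simplex. For a simplex $\sigma$ with barycenter $y_\sigma$, let $B_\sigma$ be the open ball around $y_\sigma$ of radius

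$$R(y_\sigma)+2(\dim\sigma+1)\mu.$$

The ball of a face of $\sigma$ lies in $B_\sigma$. For $y\in\sigma$, the ball $B_\sigma$ contains the ball of radius $R(y)$ around $y$ and is contained in the ball of radius $R(y)+\delta$. The first inclusion gives $\Psi(y,\cdot)\in\mathcal M(B_\sigma)$.

We construct $f$, together with a homotopy from $\Gamma\circ f$ to $y\mapsto\Psi(y,\cdot)$, by induction on skeleta. Over $\sigma$ we require $f$ to take values in $B_\sigma\setminus Z$ and the homotopy to take values in $\mathcal M(B_\sigma)$. The data already built over $\partial\sigma$ lie in these spaces. Together with $\Psi|_\sigma$, they define an element of the relative homotopy group of $\Gamma$ in degree $\dim\sigma\le2k-1$. This element is trivial by Lemma 3.3, so both $f$ and the homotopy extend over $\sigma$. ∎

We can now combine (a) and (b).

THEOREM 3.1. *Let $k<d\le2k$, and let $X\subset\mathbb R^d$ be any shape. If $X$ passes the $(k,\varepsilon,h)$-test, then*

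$$w_k(X)\le\varepsilon+h\sqrt d.$$

*Consequently, $w_k(X)$ is the infimum of those $\varepsilon$ for which $X$ passes the test for every $h$.*

*Proof.* Extend $\Phi$ by $\gamma$ to all pairs in $\mathbb R^d\times Z$ with $\|x-z\|\ge\varepsilon$. A map from a closed set to a sphere extends to a neighborhood. By compactness, $\Phi$ is then defined on $X^{2\delta}\times Z$ for every sufficiently small $\delta>0$.

Let $Q$ be a maximal $\delta$-separated subset of $\mathbb R^d\setminus X$. Then $\operatorname{dist}(y,Q)\le\rho(y)+\delta$ for all $y$, and the Voronoi cells of $Q$ form a locally finite family of bounded polytopes. Project each cell radially from its site to its boundary. Since no site lies in $X$, this defines a map $q$ from $X$ to the Voronoi $(d-1)$-skeleton. The point $x$ lies on the segment from $q(x)$ to a site nearest to $q(x)$, so

$$\|q(x)-x\|\le\rho(q(x))+\delta.\tag{3}$$

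If $q(x)\notin X$, its depth is zero. Thus $q(X)\subseteq X^\delta$ in all cases, and we can choose a $(d-1)$-polyhedron $Y$ with $q(X)\subseteq Y\subseteq X^{2\delta}$.

If $k=1$, then $d=2$ and $Y$ is a graph, so (3) and Lemma 3.2 prove the bound. Assume $k\ge2$, and put

$$R(y)=\varepsilon+\lambda-\rho(y).$$

This is positive by Lemma 3.2. For $(y,z)\in Y\times Z$, move $y$ directly away from $z$ by at most its depth:

$$\psi(y,z)=y+\rho(y)\,\frac{y-z}{\max\{\|y-z\|,R(y)\}}.$$

If $\rho(y)>0$, this point lies in $X$, and otherwise it equals $y$. Hence $\Psi(y,z)=\Phi(\psi(y,z),z)$ is defined and continuous.

Suppose that $\|y-z\|\ge R(y)$. Then $\psi(y,z)-z$ is a positive multiple of $y-z$ and has length $\|y-z\|+\rho(y)\ge\varepsilon$. It follows that $\Psi(y,z)=\gamma(y,z)$.

Since $\dim Y\le d-1\le2k-1$, Lemma 3.4 gives a map $f:Y\to\mathbb R^d\setminus Z$. With $y=q(x)$, the depth cancels:

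$$\|f(y)-x\|\le(R(y)+\delta)+(\rho(y)+\delta)=\varepsilon+\lambda+2\delta.$$

Retracting onto $Z^*$ adds at most $\lambda$. Letting $\delta\to0$ proves the bound. The last assertion follows from it and Lemma 3.1. ∎

## 4 Dimension detection.

From now on $d$ is fixed and the numerical inputs are rational. We first put the test in finite form.

LEMMA 4.1. *Let $X=P^r$ and $r,h\le\varepsilon$. In time polynomial in the input size and $\varepsilon/h$, one can compute a triangulation of $(T,A)$ and a simplicial map from $A$ to a triangulated $\mathbb S^{d-1}$ that is homotopic to $\gamma$.*

*Proof.* Only $O(|P|(\varepsilon/h)^d)$ grid cells come within distance $\varepsilon$ of $X$. So $T$ and $A$ are compact semialgebraic subsets of $\mathbb R^{2d}$, described by polynomially many polynomials of degree at most two. In fixed dimension, such a set can be triangulated in polynomial time, compatibly with the signs of the given polynomials [4]. We include the coordinates $x_i-z_i$ among these polynomials.

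On each open simplex of $A$, the vector $x-z$ has a constant nonzero sign vector, which names a face of the boundary of the cross-polytope. Passing to a face of the simplex can only turn signs into zeros. This gives a simplicial map between the barycentric subdivisions. On each simplex, this map and $\gamma$ take nonzero values in a common closed orthant, so linear interpolation gives a homotopy between them. ∎

Let $\omega_k\in H^d(T,A)$ be the coboundary of the pullback by $\gamma$ of the generator of $\tilde H^{d-1}(\mathbb S^{d-1})$. It vanishes if $X$ passes the test. Deciding whether it vanishes amounts to solving a linear system over $\mathbb Z$, which takes polynomial time [15]. The following algorithm therefore runs in polynomial time for $r\le\varepsilon$.

DETECT $(P,r,\varepsilon)$

1. **for** $k:=d-1$ **down to** $0$
2. &emsp;compute $\omega_k$ for $X=P^r$ and $h=\varepsilon$
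3. &emsp;**if** $\omega_k\ne0$ **return** $k+1$
4. **endfor**
5. **return** $0$

THEOREM 4.1. *For every shape $S\subset\mathbb R^d$ of dimension $m$ there is an $\varepsilon_0>0$ with the following property. If $P$ samples $S$ with error $r$, where $r\le\varepsilon\le\varepsilon_0$ and $w_m(S^{2r})<\varepsilon$, then* DETECT *returns $m$. For each fixed $\varepsilon\le\varepsilon_0$, these conditions hold for all sufficiently small $r$.*

*Proof.* The last assertion follows from (1). By (2) and Lemma 3.1, $\omega_k=0$ for $k\ge m$. It remains to show that $\omega_{m-1}\ne0$ when $m\ge1$.

Let $\theta$ be the pullback of the generator of $H^d(\mathbb R^d,\mathbb R^d\setminus0)$ under $(x,z)\mapsto x-z$. By excision, $\omega_{m-1}$ is the restriction of $\theta$ to the pair $(X\times Z,\{\|x-z\|\ge\varepsilon\})$, where $Z$ is the $(d-m)$-skeleton.

By Alexandrov's theorem [1], there is a closed set $C\subseteq S$ with Čech cohomology $\check H^m(S,C)\ne0$. The slant product with $\theta$ is the duality isomorphism [19, Section 6.2]

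$$H_{d-m}(\mathbb R^d\setminus C,\mathbb R^d\setminus S)\to\check H^m(S,C).$$

Choose a chain $c$ that represents a nonzero class on the left. There is a $\mu>0$ such that the support $|c|$ is farther than $\mu$ from $C$ and $|\partial c|$ is farther than $\mu$ from $S$. Put $\varepsilon_0=\mu/(1+\sqrt d)$.

Cellular approximation deforms $c$ into $Z$ while moving points by at most $\varepsilon\sqrt d$. This preserves its class and leaves both distances larger than $\varepsilon$. Thus $\omega_{m-1}$ restricts to the pair $(S,C)\times(|c|,|\partial c|)$, where its slant product with $c$ is nonzero. ∎

## 5 Optimal approximation.

Theorem 4.1 does not say how well the shape can be approximated in a given dimension. For that we use the full test, which is decided by the following result [6, Theorem 1.4].

*For fixed $s\ge2$, there is a polynomial-time algorithm that takes finite simplicial complexes $A\subseteq T$ with $\dim T\le2s-1$, a finite $(s-1)$-connected complex $Y$, and a simplicial map $A\to Y$, and decides whether this map extends continuously to $T$.*

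We apply it with $Y=\mathbb S^{d-1}$ and $s=d-1$. For $k\ge2$ we have $\dim T\le2d-k-1\le2s-1$, as required. The only other case with $k<d\le2k$ is $(d,k)=(2,1)$. There the target is a circle, and the extension exists exactly when $\omega_1=0$.

WIDTH $(P,r,k,\eta)$

1. $\varepsilon:=r$
2. **while** $P^r$ fails the $(k,\varepsilon,\eta\varepsilon/d)$-test
3. &emsp;$\varepsilon:=(1+\eta)\varepsilon$
4. **endwhile**
5. **return** $(1+\eta)\varepsilon$

THEOREM 5.1. *Fix $k<d\le2k$. Given $P$, $r>0$ and $0<\eta<1$, the algorithm* WIDTH *runs in time polynomial in the input size and $1/\eta$. It returns a number $w$ with*

$$w_k(P^r)\le w\le(1+\eta)^2\,w_k(P^r).$$

*Proof.* The first inequality is Theorem 3.1. For the second, consider the final value of $\varepsilon$. If a test has failed, Lemma 3.1 gives $w_k(P^r)\ge\varepsilon/(1+\eta)$. Otherwise $\varepsilon=r$. Since $P^r$ contains a point of depth at least $r$, Lemmas 3.1 and 3.2 with $h\to0$ give $w_k(P^r)\ge r$.

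A constant map shows that $w_k(P^r)\le r+\operatorname{diam}P$. By Lemma 3.1, the loop ends after $O(\eta^{-1}\log(2+\operatorname{diam}P/r))$ rounds. Each round takes polynomial time by Lemma 4.1 and the result quoted above. ∎

*Remark.* The proof of Theorem 3.1 names a target that achieves the bound up to arbitrarily small slack. For $k\ge2$ it is the part of $Z^*$ near the sample. The algorithm certifies that a map into this complex exists, but it does not construct the map. The degree of the polynomial running time depends on $d$.

## 6 Hardness results.

Let $k\ge1$ and $d\ge2k+1$. We encode a system of equations in a shape that lies in a subspace $\mathbb R^{2k+1}\subseteq\mathbb R^d$.

### 6.1 Equations.

The unknowns are integers $a_0,\dots,a_n$ and $b_0,\dots,b_n$, with $a_0=b_0=1$. Each equation $E$ has its own set of terms $\tau$ and reads

$$\sum_{\tau\in E}s_\tau\,a_{i(\tau)}b_{\ell(\tau)}=0,\qquad s_\tau=\pm1.\tag{4}$$

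Any Diophantine equation reduces to a quadratic system by naming intermediate products. To bring that system into the form (4), add the equations $a_ib_0-a_0b_i=0$ and write the coefficients in unary. Hence solvability of (4) is undecidable [16].

For $k=1$ we also add $a_ib_i-a_ib_0=0$, so that all unknowns lie in $\{0,1\}$. Such systems express the constraints $a_i+a_j+a_\ell=1$ of one-in-three satisfiability. Their solvability is therefore NP-hard [18].

### 6.2 The shape.

Let $\delta=10^{-3}$, let $e$ be a coordinate unit vector, and call $x\cdot e$ the *height* of $x$. Put $c_1=0$ and $c_2=(1+\delta)e$. Let $U$ be the ball of radius $\delta$ around the midpoint $o=c_2/2$. The shape has three kinds of parts, which are disjoint except where stated.

*Plates.* Take coordinate $(k+1)$-flats $\Pi_i$ through $c_i$, with $\Pi_1$ orthogonal to $e$ and $\Pi_2$ parallel to $e$. Let $D_i\subset\Pi_i$ be a polyhedron between the disks of radii $1$ and $1+\delta/2$ around $c_i$. Let $S_i\subset D_i$ be the unit $k$-sphere around $c_i$. The plates are disjoint, since $D_1$ has height zero and $D_2$ has positive height.

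*Bottles.* For each equation $E$, take a standardly embedded handlebody $N_E\subset U$. It is a boundary connected sum of unknotted, unlinked copies of $\mathbb S^k\times D^{k+1}$, one for each term. The copy for $\tau$ comes with two $(k+1)$-disks in $U$: a fiber $\Delta_\tau$ inside $N_E$, and a disk $\Delta'_\tau$ outside $N_E$ that spans its hole. Their boundaries $x_\tau,y_\tau\subset\partial N_E$ cross in one point. For $k=1$, put all handlebodies on the same side of $D_2$.

From each $N_E$ pull a thin finger along $[o,c_1]$, within distance $\delta$ of this segment, until its tip is within distance $\delta$ of $c_1$. Remove from $\partial N_E$ an open $2k$-disk at the tip, called the *mouth*. The remaining manifold $M_E$ is the bottle, and we fix an orientation on it. Its boundary lies within distance $\delta$ of $c_1$.

*Cables.* For each $a_i$, choose an arc within distance $\delta$ of $[c_1,o]$ that starts within distance $\delta$ of $c_1$. It passes once, perpendicularly, through each $\Delta_\tau$ with $i(\tau)=i$, and it enters and leaves the bottles through their mouths. For each $b_i$, choose an arc within distance $\delta$ of $[o,c_2]$ that stays outside the handlebodies and passes in the same way through each $\Delta'_\tau$ with $\ell(\tau)=i$. The arcs for $a_0$ and $b_0$ start at $c_1$ and $c_2$, perpendicularly to the plates. Disjoint arcs of this kind exist because the disks disconnect neither the inside nor the outside of a handlebody, and because $2k+1\ge3$.

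Replace each arc by a thin tube $\mathbb S^k\times[0,1]$ that meets each of its disks or plates in a small cross-section $\mathbb S^k$. Delete the open $(k+1)$-disk bounded by that cross-section. Each $\Delta_\tau$ and $\Delta'_\tau$ becomes an annulus joining a cable to a bottle.

Let $u_i$ and $v_i$ be the oriented initial cross-sections of the cables for $a_i$ and $b_i$. They induce orientations on the spheres $x_\tau$ and $y_\tau$. A cable can be led through $\Delta_\tau$ so as to induce either orientation on $x_\tau$. For $k=1$ we choose the side from which it arrives, and for $k\ge2$ we rotate its cross-section in the $2k$-dimensional normal space. We make the choice for which the intersection number of $x_\tau$ and $y_\tau$ in $M_E$ is $s_\tau$.

Let $X$ be the union of the punctured plates, bottles, annuli and cables. With suitable orientations of $S_1$ and $S_2$, we have in $H_k(X)$

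$$[x_\tau]=[u_{i(\tau)}],\qquad[y_\tau]=[v_{\ell(\tau)}],\qquad[u_0]=[S_1],\qquad[v_0]=[S_2].\tag{5}$$

The mouths are what make dimension $2k+1$ suffice. They let a cable visit the insides of several bottles. The next lemma shows that an open bottle still enforces its equation, because its mouth is too far from $c_2$.

LEMMA 6.1. *If $w_k(X)<1$, then the system has an integer solution.*

*Proof.* Let $f:X\to K$ have displacement below $1$, where $K$ is a $k$-polyhedron. Let $L_i$ be the $(d-k-1)$-flat through $c_i$ orthogonal to $\Pi_i$. The sphere $S_i$ has distance $1$ from $L_i$. Thus $f|_{S_i}$ avoids $L_i$ and links it once.

Let $X_0$ be the part of $X$ within distance $\delta$ of $c_1$. It contains all the $u_i$ and all the $\partial M_E$. Its image lies in the open halfspace $G$ of heights below $1+\delta$. This halfspace misses $L_2$, which lies at height $1+\delta$.

Triangulate $K$. Let $K_i$, for $i=1,2$, consist of the simplices that miss $L_i$, and let $K_0\subseteq K_2$ consist of the simplices contained in $G$. If the triangulation is fine enough, then $f(S_i)\subseteq K_i$ and $f(X_0)\subseteq K_0$.

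Linking with $L_1$ defines a class in $H^k(K_1)$. Since $G$ is contractible, linking with $L_2$ defines a class in $H^k(K_2,K_0)$. Every $k$-cochain of $K$ is a cocycle, so these classes extend to $H^k(K)$ and $H^k(K,K_0)$, respectively. Pull the extensions back to classes

$$\alpha\in H^k(X),\qquad\beta\in H^k(X,X_0).$$

Since $H^{2k}(K,K_0)=0$, we have $\alpha\smile\beta=0$ in $H^{2k}(X,X_0)$.

Put $a_i=\alpha(u_i)$ and $b_i=\beta(v_i)$. By (5), with the signs of the linking classes chosen suitably, $a_0=b_0=1$. Also $\beta(x_\tau)=0$, because $x_\tau$ is homologous to a cycle in $X_0$.

Since $\partial M_E\subseteq X_0$, we can evaluate the product on the relative fundamental class of $M_E$. The intersection form of a connected sum of copies of $\mathbb S^k\times\mathbb S^k$ gives

$$0=\sum_{\tau\in E}s_\tau\Big(\alpha(x_\tau)\beta(y_\tau)+(-1)^k\alpha(y_\tau)\beta(x_\tau)\Big)=\sum_{\tau\in E}s_\tau a_{i(\tau)}b_{\ell(\tau)}.\qquad∎$$

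LEMMA 6.2. *Suppose that the system has an integer solution, with values in $\{0,1\}$ if $k=1$. Then $w_k(X)\le\frac34+2\delta$.*

*Proof.* Let $\Sigma_i\subset\Pi_i$ be the $k$-sphere of radius $1/4$ around $c_i$. Let $K$ consist of these two spheres and a shortest segment joining them. Then $K\simeq\mathbb S^k\vee\mathbb S^k$, and we write $\iota_1,\iota_2$ for the two generators of $\pi_k$. We construct a map $f:X\to K$.

Project each punctured plate radially onto its sphere $\Sigma_i$. On the cable for $a_i$, project to the cross-section and map that to $\Sigma_1$ with degree $a_i$. Map the cable for $b_i$ to $\Sigma_2$ with degree $b_i$ in the same way. Since $a_0=b_0=1$, these maps can be chosen to agree with those on the plates.

Up to homotopy, $\partial N_E$ is obtained from the wedge of the spheres $x_\tau,y_\tau$ by attaching one $2k$-cell. For $k\ge2$ the attaching map is the sum of Whitehead products $\sum s_\tau[x_\tau,y_\tau]$. Send $x_\tau$ to $a_{i(\tau)}\iota_1$ and $y_\tau$ to $b_{\ell(\tau)}\iota_2$. By bilinearity, the attaching map goes to

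$$\Big(\sum_{\tau\in E}s_\tau a_{i(\tau)}b_{\ell(\tau)}\Big)[\iota_1,\iota_2]=0.$$

For $k=1$ the attaching map is the product of commutators $\prod[x_\tau,y_\tau]^{s_\tau}$. It too becomes trivial, because $[\iota_1^a,\iota_2^b]=[\iota_1,\iota_2]^{ab}$ for $a,b\in\{0,1\}$.

In both cases we obtain a map $\partial N_E\to K$. The surface of the finger is a disk, so after a homotopy the map is constant there, with a value in $\Sigma_1$. Let $f$ be its restriction to $M_E$. The maps now defined on the two ends of each annulus are homotopic in $K$, so $f$ extends over the annuli.

It remains to bound the displacement. Points of the plates move by at most $\frac34+\frac\delta2$. A point of a cable or a finger is within distance $\frac12+2\delta$ of the center of the sphere to which it is sent, so it moves by at most $\frac34+2\delta$. All other points lie in $U$, and each point of $U$ is within distance $\frac34+2\delta$ of all of $K$. Finally, $K$ can be replaced by a $k$-polyhedron at arbitrarily small cost. ∎

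### 6.3 The sample.

We need a radius $r$ for which there is a map $X^r\to X$ of displacement at most $\delta$, and a finite set $P\subset X$ with $X\subseteq P^r$.

For $k\ge2$ only computability matters. Carry out the construction with rational polyhedra. Triangulate a large cube with mesh below $\delta$ so that $X$ is a full subcomplex. The open star of $X$ retracts onto $X$ within simplices. Choose $r$ so that $X^r$ lies in this star, and take for $P$ the vertices of a subdivision of $X$ with mesh below $r$.

For $k=1$ we need polynomial size. Make each handlebody a box with a row of square handles, and each cable the lateral surface of a chain of cubes. There are polynomially many paths to route, and there is no constraint on how they knot or link. Thus $X$ can be built in polynomial time as a subcomplex of a cubical grid of mesh $1/N$, where $N\ge\sqrt d/\delta$ is polynomial in the size of the system.

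Take $r=1/(3N)$. Let $\varphi:\mathbb R\to\mathbb R$ collapse the interval of radius $r$ around each multiple of $1/N$ to that multiple, and let it be linear in between. Applied to every coordinate, $\varphi$ maps $X^r$ into $X$ with displacement at most $\delta$. For $P$ take the points of $X$ on the grid of mesh $r$.

In both cases $X\subseteq P^r\subseteq X^r$, and therefore

$$w_k(X)\le w_k(P^r)\le w_k(X)+\delta.$$

By Lemma 6.2, a solvable system gives $w_k(P^r)\le\frac34+3\delta<\frac45$. By Lemma 6.1, an unsolvable system gives $w_k(P^r)\ge1$. This proves the following theorem.

THEOREM 6.1. *Fix $k\ge1$ and $d\ge2k+1$. Given a finite set $P\subset\mathbb Q^d$ and a rational $r>0$, the problem of distinguishing $w_k(P^r)\le4/5$ from $w_k(P^r)\ge1$ is undecidable if $k\ge2$ and NP-hard if $k=1$.*

*Remark.* The extension test is decidable for all $2\le k<d$. If the conclusion of Theorem 3.1 held for some $k\ge2$ and $d\ge2k+1$, then WIDTH would contradict Theorem 6.1. So for every $k\ge2$, the range $d\le2k$ in Theorem 3.1 is exact.
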